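# One Weight for All Policies: Off Environment Evaluation with Polynomial Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy can be evaluated in a target environment by running it in a simulator and weighting each rollout by the product of its transition ratios. These weights serve all policies at once, but their variance is exponential in the horizon $T$. Marginalized weights avoid the exponential, but must be relearned for every policy. We show that one set of weights can have both advantages, provided it takes negative values. Let $\Delta$ be the logarithmic range of the transition ratio, summed over the states where the simulator is wrong, and let $\kappa=\tanh(\Delta/4)$. For every $k$, we give explicit weights with second moment $O(T^k)$ and bias at most $2\kappa^{k+1}$, simultaneously for all stationary policies and bounded rewards. No mixing assumption is needed. The trade-off is optimal up to the factor 2: in the worst case, second moment $o(T^{k+1})$ forces bias $\kappa^{k+1}-o(1)$, even if both environments are known. Nonnegative weights need second moment $e^{\Omega(T)}$ to reach any bias below $\kappa$.

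## I. Introduction

Katdare, Liu and Driggs-Campbell [1] evaluate robot policies by learning the ratio $\zeta=\mathcal P_{te}/\mathcal P_{tr}$ between target and simulator transitions. The reward at time $t$ of a simulated rollout is then multiplied by the product of the first $t$ ratios. Since $\zeta$ does not depend on the policy, it is learned once and reused for every policy, including those proposed by a learning algorithm. The price is the curse of horizon. The error bound in [1] is exponential in the horizon, and so is the variance of the oracle that knows $\zeta$ exactly.

A later paper [2] replaces the product by a ratio of occupancy measures. This removes the exponential, but the weight now depends on the policy, so each new policy requires a new minimax problem to be solved.

We ask whether that sacrifice is necessary. *Can one fixed reweighting of simulator rollouts evaluate all stationary policies with variance polynomial in the horizon?* Each policy has its own occupancy ratio and may mix arbitrarily slowly, so one might expect not.

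We find that it can, for any fixed accuracy, and we determine the degree of the polynomial. The idea is to join the two environments by a complex one-parameter family of transition kernels. The value of every stationary policy is analytic on the same disc, whatever the horizon. The simulator lies at the center and the target at the point $\kappa=\tanh(\Delta/4)$. The first $k$ derivatives at the center can be estimated from rollouts with variance $O(T^k)$, and they determine the target value to within $2\kappa^{k+1}$.

Our contributions are these:

1. We construct policy-independent weights with bias at most $2\kappa^{k+1}$ and second moment at most $2(100T)^k$. Neither bound involves a mixing time or the number of correctly simulated states.
2. We prove a lower bound that matches the bias up to a factor of 2, for every mismatch profile. The optimal exponent of $T$ at accuracy $\varepsilon$ is thus $\log(1/\varepsilon)/\log\coth(\Delta/4)$, up to an additive term bounded independently of $\varepsilon$.
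3. We show that negative weights are necessary: with nonnegative weights the curse of horizon remains exponential.
4. We show that the construction tolerates a learned, unnormalized ratio.

Section II discusses earlier work and Section III sets up the problem. Section IV gives the weights, Section V the guarantees, and Section VI an example. Section VII concludes, and the proofs follow in the appendix.

## II. Related Work

### A. Model Mismatch and the Curse of Horizon

The transition ratio is used as an importance weight in [1], and its logarithm is used as a reward correction in [3]. Marginalized and moment-matching methods [2], [4], [5] obtain polynomial variance by fitting weights to the policy being evaluated. Products over a recent window of steps need no fitting, but rely on mixing [6].

Dann et al. [7] evaluate policies in rank-$d$ MDPs with $T^{O(d)}/\varepsilon^2$ episodes by fitting an autoregression for each policy. For fixed $d$ and small $\varepsilon$ this uses fewer episodes than our method. It is nonlinear in the data, however, and does not give a fixed weight or reward.

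### B. Perturbation Expansions

Expanding the value of a Markov chain in a perturbation goes back to Schweitzer [8]. Low-order expansions are used for experiments in mixing systems [9]. The closest construction to ours is that of Tang, Valko and Munos [10], who estimate Taylor terms of every order from importance ratios. Their convergence guarantee requires a perturbation smaller than $(1-\gamma)/\gamma$, which vanishes as the horizon grows. Our series converges for every $\Delta$, at a rate independent of the horizon.

Our tools have classical sources. Tree and forest formulas give horizon-free bounds for real perturbations [11], [12]. Zero-free sectors for tree polynomials appear in [13], and extrapolation through a zero-free region is Barvinok's method [14]. Lemma V.2 is in the style of optimal recovery [15], where similar coefficients arise for bounded analytic functions. The lower bound uses moment matching, as in [16]. To our knowledge, the weights and the trade-off they attain are new.

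## III. Preliminaries

### A. MDPs and Values

We consider two finite MDPs with common states $\mathcal S$, actions $\mathcal A$, reward $r$ and initial law $S_0$. The simulator has kernel $\mathcal P_{tr}$ and the target has kernel $\mathcal P_{te}$. For a discount $\gamma\in(0,1)$, the horizon is $T=1/(1-\gamma)$. With $r_t=r(s_t,a_t)$, the normalized target value of a stationary, possibly randomized, policy $\pi$ is

$$V_{te}(\pi)=(1-\gamma)\,\mathbb E^\pi_{te}\sum_{t\ge0}\gamma^t r_t .$$

Below, $\mathbb E^\pi$ denotes expectation in the simulator, and $\zeta_t=\zeta(s_{t+1}|s_t,a_t)$.

### B. Policy-Independent Evaluation

A *statistic* is a function $\Phi$ of one simulator rollout, chosen without reference to the policy. Its bias and second moment are

$$\operatorname{Bias}(\Phi)=\sup_\pi\big|\mathbb E^\pi\Phi-V_{te}(\pi)\big|,\qquad \operatorname{M}_2(\Phi)=\sup_\pi\mathbb E^\pi\Phi^2,$$

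with suprema over stationary policies. Weights $W_t$, which are functions of the rollout up to $s_t$, define the statistic

$$\Phi=(1-\gamma)\sum_{t\ge0}\gamma^tW_t\,r_t. \tag{3.1}$$

The oracle of [1] takes $W_t=\zeta_0\cdots\zeta_{t-1}$. If each $\zeta_i$ has conditional variance $\chi^2$, then $\mathbb E^\pi W_t^2=(1+\chi^2)^t$.

### C. Measuring the Mismatch

A *mismatch profile* consists of a nonempty set $\mathcal B\subseteq\mathcal S$ and numbers $0<\nu_s<1<\mu_s$ for $s\in\mathcal B$. These will bound the ratio at the states where the simulator may be wrong. We define

$$\Delta_s=\log\frac{\mu_s}{\nu_s},\qquad \Delta=\sum_{s\in\mathcal B}\Delta_s,\qquad \kappa=\tanh\frac{\Delta}{4}\in(0,1).$$

## IV. Off Environment Evaluation with Signed Weights

### A. Methodology

For complex $\omega$ with $|\omega|<1$ and $s\in\mathcal B$, let

$$z_s(\omega)=\exp\Big(\frac{4\Delta_s}{\Delta}\operatorname{artanh}\omega\Big),\qquad \lambda_s(\omega)=\frac{z_s(\omega)-1}{(\mu_s-1)+(1-\nu_s)z_s(\omega)}. \tag{4.1}$$

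Put $\lambda_s=0$ for $s\notin\mathcal B$. Since $|\operatorname{Im}\operatorname{artanh}\omega|<\pi/4$, the number $z_s$ avoids $(-\infty,0]$, so $\lambda_s$ is analytic. For $s\in\mathcal B$ we have $z_s(0)=1$ and $z_s(\kappa)=\mu_s/\nu_s$, which gives $\lambda_s(0)=0$ and $\lambda_s(\kappa)=1$. Now expand

$$L_t(\omega)=\prod_{i<t}\big(1+\lambda_{s_i}(\omega)(\zeta_i-1)\big)=\sum_{j\ge0}L_{t,j}\,\omega^j .$$

The oracle's weight is $L_t(\kappa)$. We keep only the first $k+1$ coefficients and damp them. With $\varrho=\kappa^{k+1}$, set

$$W_t=\sum_{j=0}^k c_jL_{t,j},\qquad c_j=\frac{1-\varrho^2}{(1+\varrho^2)^2}\big(\kappa^j-\kappa^{2(k+1)-j}\big)\in[0,1]. \tag{4.2}$$

We write $\Phi_k$ for the statistic (3.1) with these weights. They are real and involve neither the policy, the reward nor the discount. For $k=1$ and small $\Delta$, they are close to $1+\sum_{i<t}(\zeta_i-1)$.

### B. Computing the Weights

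A rollout needs to carry only $k+1$ numbers, updated in $O(k^2)$ operations per step.

> **Algorithm 1: Signed Off Environment Evaluation**
>
> **Given:** the ratio $\zeta$, a mismatch profile, an order $k$.
> **Initialize:** $L(\omega)=1$. Draw $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$, $t\ge0$.
> **For** $t=0,\dots,\tau-1$ **do:**
> 1. Take one simulator step under $\pi$.
> 2. Set $L\leftarrow L\cdot\big(1+\lambda_{s_t}(\omega)(\zeta_t-1)\big) \bmod \omega^{k+1}$.
>
> **Return:** $r_\tau\sum_{j\le k}c_j\,[\omega^j]L$.

The output $W_\tau r_\tau$ has the same mean as $\Phi_k$ and obeys the second moment bounds below. Its expected cost is at most $T$ simulator steps, with no resets to intermediate states.

## V. Error Analysis

### A. Bias and Variance

**Assumption V.1.** For $s\in\mathcal B$ and every $a$, we have $\nu_s\mathcal P_{tr}(\cdot|s,a)\le\mathcal P_{te}(\cdot|s,a)\le\mu_s\mathcal P_{tr}(\cdot|s,a)$. For $s\notin\mathcal B$, the two kernels agree.

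**Assumption V.2.** The reward satisfies $|r|\le1$.

Fix a stationary policy $\pi$. Let $Q$ and $P$ be its state transition matrices in the simulator and the target, and let $r^\pi$ be its mean reward vector. Define

$$M_\omega(s,s')=Q(s,s')+\lambda_s(\omega)\big(P(s,s')-Q(s,s')\big),$$
$$v(\omega)=(1-\gamma)S_0^\top(I-\gamma M_\omega)^{-1}r^\pi .$$

Then $v(0)$ is the simulator value and $v(\kappa)=V_{te}(\pi)$. The first lemma constrains $v$ in a way that does not depend on the policy or the horizon.

**Lemma V.1.** *Under Assumptions V.1 and V.2, $I-\gamma M_\omega$ is invertible for all $|\omega|<1$, and*

$$|v(\omega)|\le 1/\cos(2\operatorname{Im}\operatorname{artanh}\omega).$$

*Moreover, either $v$ is identically $1$ or $-1$, or $v=(1-\psi^2)/(1+\psi^2)$ for a function $\psi$ that is analytic on the disc, has positive real part, and is real on $(-1,1)$.*

**Lemma V.2.** *Every function $v=\sum_jv_j\omega^j$ of the form in Lemma V.1 satisfies*

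$$\Big|v(\kappa)-\sum_{j=0}^kc_jv_j\Big|\le\frac{2\varrho}{1+\varrho^2}.$$

These lemmas give our first main result.

**Theorem V.1.** *Under Assumptions V.1 and V.2, for every $k\ge0$ and every discount,*

$$\operatorname{Bias}(\Phi_k)\le\frac{2\kappa^{k+1}}{1+\kappa^{2k+2}},\qquad \operatorname{M}_2(\Phi_k)\le2\,(100T)^k .$$

In particular, a policy that maximizes the simulator objective $\mathbb E^\pi\Phi_k$ over any set of stationary policies is $4\kappa^{k+1}$-optimal within that set in the target. By linearity, the theorem also covers *mixtures*, which draw a stationary policy at the start of each rollout. The mean of $n$ rollouts has root mean squared error at most $2\kappa^{k+1}+\sqrt{2(100T)^k/n}$.

In practice $\zeta$ is learned, and the estimate in [1] need not have conditional mean one. The next theorem allows for this. Let $\Lambda=\max_{s\in\mathcal B}\Delta_s/(\Delta(\mu_s-\nu_s))$.

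**Theorem V.2.** *Build the weights from a fixed $\hat\zeta$ with $\|\hat\zeta-\zeta\|_\infty\le\eta$, where $\Lambda\eta T\le1/16$. Then the bias bound of Theorem V.1 increases by at most $36\cdot10^k\Lambda\eta T$, and the second moment is at most $3(100T)^k$.*

### B. Lower Bounds

The statistics in the next theorem may be designed with full knowledge of both MDPs.

**Theorem V.3.** *For every mismatch profile, there is a pair of MDPs with $|\mathcal B|+4$ states and two actions that satisfies Assumptions V.1 and V.2 and has the following property. For every integer $d\ge1$ and every $\varepsilon\in(0,\kappa^d)$, there is $c>0$ such that, for all sufficiently large $T$:*

*(a) Every statistic with $\operatorname{Bias}(\Phi)\le\varepsilon$ has $\operatorname M_2(\Phi)\ge cT^d$.*

*(b) Any estimator, linear or not, that sees only $n\le cT^d$ independent rollouts of an unknown mixture has, for some mixture, error greater than $\varepsilon$ with probability at least $1/3$.*

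*(c) Every statistic with $\operatorname{Bias}(\Phi)\le\varepsilon$ and $\sup_\pi\mathbb E^\pi|\Phi|\le2$ has $\operatorname M_2(\Phi)\ge e^{cT}$.*

Part (c) covers all nonnegative weights that have bias at most $\varepsilon<\kappa$ for every reward with $|r|\le1$. Indeed, the reward $r\equiv1$ gives $\mathbb E^\pi(1-\gamma)\sum_t\gamma^tW_t\le1+\varepsilon$, and this bounds $\mathbb E^\pi|\Phi|$ for every other reward. So clipping or windowing the product of ratios cannot give the guarantee of Theorem V.1.

To combine the bounds, let $\mathcal V_T(\varepsilon)$ be the infimum of $\operatorname M_2$ over statistics with bias at most $\varepsilon$, in the worst case over MDP pairs with the given profile. Put

$$d(\varepsilon)=\Big\lceil\frac{\log(1/\varepsilon)}{\log\coth(\Delta/4)}\Big\rceil-1 .$$

**Corollary V.1.** *For every $\varepsilon\in(0,\kappa)$ there is $c>0$ such that, for all large $T$,*

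$$c\,T^{d(\varepsilon)}\le\mathcal V_T(\varepsilon)\le2\,(100T)^{d(\varepsilon/2)}.$$

*In particular, $\mathcal V_T(\varepsilon)=\Theta(T^k)$ whenever $k\ge1$ and $2\kappa^{k+1}\le\varepsilon<\kappa^k$.*

This follows from Theorems V.1 and V.3(a), because $d(\varepsilon)$ is the largest integer $d$ with $\kappa^d>\varepsilon$.

## VI. An Example

In the Gridworld of [1], the slip probability is $0.3$ in the simulator and $0.1$ in the target. Thus $\zeta\in[1/3,9/7]$, and each mismatched cell contributes $\log(27/7)$ to $\Delta$.

Suppose that only one or two cells are mismatched, in a grid of any size. The table evaluates our bounds. The right end of each interval is the bias guaranteed with second moment $O(T^k)$. The left end is the limiting bias that is unavoidable with second moment $o(T^{k+1})$, in the worst MDP pair with the same profile.

| Mismatched cells | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
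|---|---|---|---|---|
| 1 | 0.325–0.589 | 0.105–0.210 | 0.034–0.069 | 0.011–0.023 |
| 2 | 0.588–0.875 | 0.346–0.619 | 0.203–0.391 | 0.119–0.237 |

For large $\Delta$, the exponent $d(\varepsilon)$ behaves like $\tfrac12e^{\Delta/2}\log(1/\varepsilon)$. If every cell of a $10\times10$ grid is mismatched, the guarantee therefore has no practical value. Theorem V.3 shows that no guarantee based on the profile alone can have a substantially smaller exponent.

## VII. Conclusion and Remarks

One reweighting of a simulator can evaluate all stationary policies with polynomial variance. It must use negative weights, and each additional power of the horizon multiplies the best possible bias by $\tanh(\Delta/4)$, up to an overall factor of 2.

The method is most useful when the mismatch is small or confined to few states. Our results concern stationary policies and discounted returns, and we have not tested the weights experimentally. We leave open the exact constant between $\kappa^{k+1}$ and $2\kappa^{k+1}$.

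## Appendix: Proofs

### A. Proof of Lemma V.1

We first derive the classical forest formula. The rows of $M_\omega$ sum to one. Hence row $s$ of the augmented matrix $[\,I-\gamma M_\omega\mid(1-\gamma)r^\pi\,]$ equals

$$(1-\gamma)\,[\,e_s\mid r^\pi(s)\,]+\sum_{s'}\gamma M_\omega(s,s')\,[\,e_s-e_{s'}\mid0\,].$$

Choosing one term in each row defines a map $\sigma:\mathcal S\to\mathcal S\cup\{\dagger\}$, where $\dagger$ denotes the first term. Let $w_\sigma$ be the product of the chosen coefficients.

If $\sigma$ has a cycle or a fixed point, the corresponding rows sum to zero, so all maximal minors vanish. Otherwise, call $\sigma$ a forest. Its coefficient matrix is unit triangular in a suitable order. The solution of its linear system at $s$ is the value of $r^\pi$ at the last state on the path from $s$ to $\dagger$. Let $y_\sigma\in[-1,1]$ be the average of this solution under $S_0$. Multilinearity in the rows and Cramer's rule give

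$$\det(I-\gamma M_\omega)=\sum_\sigma w_\sigma,\qquad v(\omega)=\frac{\sum_\sigma w_\sigma y_\sigma}{\sum_\sigma w_\sigma}. \tag{A.1}$$

The sums run over forests, and the second identity holds wherever the determinant is nonzero.

For $s\in\mathcal B$, let $D_s=(\mu_s-1)+(1-\nu_s)z_s$. By (4.1),

$$D_sM_\omega(s,s')=(\mu_sQ-P)(s,s')+z_s\,(P-\nu_sQ)(s,s').$$

Both coefficients are nonnegative by Assumption V.1. Likewise, $(1-\gamma)D_s$ is a nonnegative combination of $1$ and $z_s$. Therefore $\tilde w_\sigma=w_\sigma\prod_{s\in\mathcal B}D_s$ is a nonnegative constant times one factor $p+qz_s$ for each $s\in\mathcal B$, with constants $p,q\ge0$.

Let $\vartheta=4\operatorname{Im}\operatorname{artanh}\omega$, so that $|\vartheta|<\pi$. Each nonzero factor has argument between $0$ and $\vartheta\Delta_s/\Delta$. It follows that $\tilde w_\sigma$ is either identically zero, or nowhere zero with argument between $0$ and $\vartheta$. The forest $\sigma\equiv\dagger$ is of the second kind. Projecting onto the bisector of this sector gives

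$$\Big|\sum_\sigma\tilde w_\sigma\Big|\ge\cos(\vartheta/2)\sum_\sigma|\tilde w_\sigma|>0 .$$

With (A.1), this proves invertibility and the bound on $|v|$.

Finally, write $v=(A_+-A_-)/(A_++A_-)$, where $A_\pm=\sum_\sigma(1\pm y_\sigma)\tilde w_\sigma$. If one of $A_\pm$ is identically zero, then $v$ is identically $1$ or $-1$. Otherwise both are nowhere zero and lie in the same sector, so $|\arg(A_-/A_+)|\le|\vartheta|<\pi$. Both are positive for real $\omega$. The principal root $\psi=\sqrt{A_-/A_+}$ has the required properties. ∎

### B. Proof of Lemma V.2

Let $F=i(1-i\psi)/(1+i\psi)$, or let $F=iv$ if $v\equiv\pm1$. In the first case $\operatorname{Re}F=2\operatorname{Re}\psi/|1+i\psi|^2$, so in both cases $\operatorname{Re}F\ge0$. On $(-1,1)$ we have $F=\sqrt{1-v^2}+iv$. The Taylor coefficients of $F$ therefore satisfy $\operatorname{Im}F_j=v_j$.

By the Herglotz representation, $\operatorname{Re}F$ is the Poisson integral of a finite positive measure $\mathsf m$ on the unit circle. Its moments $\mathsf m_j=\int\bar\xi^{\,j}d\mathsf m(\xi)$ satisfy $2\mathsf m_0=F_0+\overline{F_0}$, and $2\mathsf m_j=F_j$ and $2\mathsf m_{-j}=\overline{F_j}$ for $j\ge1$.

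Let $\mathsf p(\xi)=\sum_{l\in\mathbb Z}\kappa^{|l|}\xi^l\ge0$ be the Poisson kernel at $\kappa$, and set

$$\mathcal I=2\int\bar\xi^{\,k+1}\,\mathsf p\,d\mathsf m=\sum_{j\ge0}\kappa^{|j-k-1|}F_j+\varrho\,\overline{F(\kappa)} .$$

Write $V=v(\kappa)$. Positivity gives $|\mathcal I|\le2\operatorname{Re}F(\kappa)=2\sqrt{1-V^2}$. Multiplying the last display by $\varrho$ and taking imaginary parts gives

$$\varrho\operatorname{Im}\mathcal I=(1-\varrho^2)V-\sum_{j=0}^k\big(\kappa^j-\kappa^{2(k+1)-j}\big)v_j .$$

By the definition of $c_j$,

$$V-\sum_{j=0}^kc_jv_j=\frac{2\varrho}{(1+\varrho^2)^2}\Big(2\varrho V+(1-\varrho^2)\frac{\operatorname{Im}\mathcal I}{2}\Big).$$

By Cauchy–Schwarz, the last bracket has modulus at most $\sqrt{4\varrho^2+(1-\varrho^2)^2}=1+\varrho^2$. ∎

### C. Proof of Theorem V.1

*Second moment.* Let $|\omega|\le1/10$ and $s\in\mathcal B$. From (4.1), $|z_s-1|\le5|\omega|\Delta_s/\Delta\le1/2$. Since $D_s=(\mu_s-\nu_s)+(1-\nu_s)(z_s-1)$, we get $|D_s|\ge(\mu_s-\nu_s)/2$. Hence

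$$|\lambda_s(\omega)|\le\frac{10|\omega|\Delta_s}{\Delta(\mu_s-\nu_s)}. \tag{C.1}$$

Given the past and $(s_i,a_i)$ with $s_i=s$, the ratio $\zeta_i$ has mean one and variance at most $(\mu_s-\nu_s)^2/4$. On the circle $|\omega|=\rho:=1/(10\sqrt T)$, each factor of $L_t$ therefore has conditional second moment at most

$$1+25\rho^2=1+\frac1{4T}.$$

By Parseval's identity, $\sum_j\rho^{2j}\,\mathbb E^\pi L_{t,j}^2\le(1+\frac1{4T})^t$. Cauchy–Schwarz and $0\le c_j\le1$ now give

$$\mathbb E^\pi W_t^2\le\Big(1+\frac1{4T}\Big)^t\sum_{j=0}^k\rho^{-2j}\le\frac{100}{99}(100T)^k\Big(1+\frac1{4T}\Big)^t .$$

Since $\gamma(1+\frac1{4T})\le1-\frac3{4T}$, Jensen's inequality yields

$$\mathbb E^\pi\Phi_k^2\le(1-\gamma)\sum_t\gamma^t\,\mathbb E^\pi W_t^2\le\frac43\cdot\frac{100}{99}(100T)^k\le2(100T)^k .$$

*Bias.* The Markov property gives $\mathbb E^\pi[L_t(\omega)r_t]=S_0^\top M_\omega^tr^\pi$. The series $\sum_t\gamma^tM_\omega^t$ converges uniformly near $\omega=0$, so we may compare Taylor coefficients:

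$$v_j=(1-\gamma)\sum_t\gamma^t\,\mathbb E^\pi[L_{t,j}r_t].$$

Thus $\mathbb E^\pi\Phi_k=\sum_{j\le k}c_jv_j$, while $V_{te}(\pi)=v(\kappa)$. Lemmas V.1 and V.2 finish the proof. ∎

### D. Proof of Theorem V.2

Let $|\omega|\le1/10$, so that $|\lambda_s|\le\Lambda$ by (C.1). Replacing $\zeta$ by $\hat\zeta$ replaces $M_\omega$ by $M_\omega+E_\omega$, where $\|E_\omega\|\le\Lambda\eta$ in the $\ell_\infty$ operator norm.

On this disc, Lemma V.1 gives $|v|\le2$ for every initial state and every real reward vector bounded by one. Splitting a complex vector into real and imaginary parts shows that $\mathcal R=(1-\gamma)(I-\gamma M_\omega)^{-1}$ has norm at most $4$.

The perturbed resolvent is $(I-\gamma T\mathcal RE_\omega)^{-1}\mathcal R$, and $\|\gamma T\mathcal RE_\omega\|\le4\Lambda\eta T\le1/4$. It is therefore analytic and within $32\Lambda\eta T$ of $\mathcal R$. By Cauchy's estimate, $v_j$ changes by at most $32\cdot10^j\Lambda\eta T$. Summing over $j\le k$ gives the bias bound.

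On $|\omega|=\rho$, each factor of the perturbed product has conditional second moment at most

$$\Big(\sqrt{1+\tfrac1{4T}}+\Lambda\eta\Big)^2\le1+\frac1{2T}.$$

The computation in Appendix C then holds with $2$ in place of $4/3$. ∎

### E. Proof of Theorem V.3

Constants $c,C>0$ below may depend on the profile, $d$ and $\varepsilon$, but not on $T$ or on the parameter $h$ introduced in Step 2.

**Step 1: The environments.** Number the states of $\mathcal B$ as $1,\dots,b$. Add two *ends*, $0$ and $b+1$, and two absorbing states, $\oplus$ and $\ominus$. Rollouts start at $0$. The reward is $1$ at $\oplus$, $-1$ at $\ominus$, and zero elsewhere. The actions are *go* and *stop*.

At a state $i\in\mathcal B$, the action has no effect. The simulator moves right with probability $q_i=(1-\nu_i)/(\mu_i-\nu_i)$ and left otherwise. The target moves right with probability $\mu_iq_i$ and left with probability $\nu_i(1-q_i)$. These two probabilities sum to one.

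At the ends, the environments agree. *Stop* leads from $0$ to $\oplus$ and from $b+1$ to $\ominus$. *Go* enters the neighboring state with probability $p_0$ at $0$ and $p_1$ at $b+1$, and otherwise stays put.

Let $\chi_0$ be the probability of reaching $b+1$ before $0$ from state $1$. Let $\chi_1$ be the probability of reaching $0$ before $b+1$ from state $b$. By the gambler's ruin formula, $\chi_0/\chi_1$ is the product of the right-to-left odds over $\mathcal B$. This quotient is therefore $K=e^\Delta$ times larger in the target than in the simulator.

Using the simulator's values, set $\alpha=\min(\chi_0,\chi_1)$ and $p_j=\alpha/\chi_j$. Under *go*, the successive visits to the ends form a two-state Markov chain. In the simulator, it switches ends with probability $\alpha$ from either end. In the target, it switches with probabilities $\alpha_0$ from $0$ and $\alpha_1$ from $b+1$, where $\alpha_0/\alpha_1=K$.

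**Step 2: Target values.** For $0<h\le1/4$ and $u\in[-1,1]$, let $\pi_u$ stop with probability $x=h(1+u)$ at $0$, stop with probability $y=h(1-u)$ at $b+1$, and go elsewhere. Solving the two first-step equations shows that the target reaches $\oplus$ with probability

$$\frac{x\,[\,y+(1-y)\alpha_1]}{x\,[\,y+(1-y)\alpha_1]+y(1-x)\alpha_0}=\frac{x}{x+Ky}+O(h).$$

One of $x,y$ is at least $h$. From any state, absorption within $b+2$ steps thus has probability at least $ch$, and the mean absorption time is at most $C/h$. Discounting therefore changes the expected terminal reward by at most $C/(hT)$. With $a=(K+1)/(K-1)$, we obtain

$$|V_{te}(\pi_u)-f(u)|\le C\Big(h+\frac1{hT}\Big),\qquad f(u)=\frac{x-Ky}{x+Ky}=-a+\frac{a^2-1}{a-u}. \tag{E.1}$$

We use the following theorem of Chebyshev [17]. For $a>1$, the error of best uniform approximation of $1/(a-u)$ on $[-1,1]$ by polynomials of degree at most $d$ is $(a-\sqrt{a^2-1})^d/(a^2-1)$.

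Here $a=\coth(\Delta/2)$, so $a-\sqrt{a^2-1}=\kappa$. The best approximation error of $f$ is thus exactly $\kappa^d$. By duality, there are finitely supported probability measures $\mathsf q_+,\mathsf q_-$ on $[-1,1]$ with equal moments up to order $d$ and

$$\int f\,d\mathsf q_+-\int f\,d\mathsf q_-=2\kappa^d. \tag{E.2}$$

From now on take $h=m/T$. We choose the constant $m$ so that, for large $T$, the error in (E.1) is at most $(\kappa^d-\varepsilon)/4$.

**Step 3: Simulator likelihoods.** Let $\xi_1,\xi_2,\ldots\in\{\pm1\}$ be the simulator's chain of ends under *go*, with $+1$ denoting state $0$. Put $X_n=\sum_{i\le n}\xi_i$. A rollout of $\pi_u$ can be generated from this chain using independent coins for stopping.

Let $N_0$ and $N_1$ count the *go* decisions at the two ends. Write $N=N_0+N_1$ and $X=X_N=N_0-N_1$. Let $\varsigma=\pm1$ be the terminal reward. Write $\mathbb E_u$ for $\mathbb E^{\pi_u}$, and put $g=h/(1-h)$. The likelihood ratio of a complete rollout under $\pi_u$ relative to $\pi_0$ is

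$$\ell_u=(1+\varsigma u)\,G(u),\qquad G(u)=(1-gu)^{N_0}(1+gu)^{N_1}.$$

We have the identity

$$2\alpha X_n=\xi_1-\xi_{n+1}+\sum_{i\le n}\big(\xi_{i+1}-(1-2\alpha)\xi_i\big).$$

The summands are martingale differences with conditional range $2$. Hoeffding's lemma gives

$$\mathbb E\,e^{tX_n}\le\exp\Big(\frac{|t|}{\alpha}+\frac{nt^2}{8\alpha^2}\Big). \tag{E.3}$$

Set $\theta=\alpha\sqrt h/2$ and $R=\theta/g\ge\alpha/(3\sqrt h)$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Hence, for complex $|u|\le R$,

$$|G(u)|\le H:=\exp\big(\theta|X|+\theta^2N/2\big).$$

Under $\pi_0$, the count $N$ is independent of $(\xi_i)$, with $\Pr(N=n)=h(1-h)^n$. So (E.3) yields

$$\mathbb E_0H^2\le2e^{\sqrt h}\,\mathbb E_0e^{hN/2}\le12 .$$

For large $T$ we have $R\ge2$. By Cauchy's estimate, $G$ is within $2HR^{-d}$ of its Taylor polynomial of degree $d-1$ on $[-1,1]$. Thus $\ell_u$ is within $4HR^{-d}$ of a polynomial of degree at most $d$. The measures $\mathsf q_\pm$ integrate that polynomial equally, so $\ell_\pm=\int\ell_u\,d\mathsf q_\pm(u)$ satisfy

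$$\mathbb E_0(\ell_+-\ell_-)^2\le768R^{-2d}\le CT^{-d}. \tag{E.4}$$

**Step 4: Part (a).** If $\operatorname{Bias}(\Phi)\le\varepsilon$, then (E.1), (E.2) and (E.4) give

$$\kappa^d-\varepsilon\le\mathbb E_0[\Phi(\ell_+-\ell_-)]\le\sqrt{CT^{-d}\operatorname M_2(\Phi)} .$$

This proves (a).

**Step 5: Part (b).** Consider two mixtures that use $\pi_0$ with probability $\delta$, and otherwise draw $u$ from $\mathsf q_+$ or $\mathsf q_-$ respectively. For a small constant $\delta$, their target values differ by more than $2\varepsilon$.

Their rollout laws have densities $(1-\delta)\ell_\pm+\delta$ relative to the law under $\pi_0$. By (E.4), their $\chi^2$ divergence is at most $CT^{-d}/\delta$. For $n\le cT^d$ with $c$ small, the $n$-fold product laws are within total variation $1/3$. Le Cam's two-point argument proves (b).

**Step 6: Part (c).** Fix a small constant $\delta\in(0,1/2]$, and take $T$ large enough that $h\le\delta^2$. Split the rollouts into three events:

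$$\mathcal E_1=\Big\{N\le\frac1{\delta h},\ |X|\le\frac\delta h\Big\},\qquad \mathcal E_2=\Big\{N>\frac1{\delta h},\ |X|\le\delta^2N\Big\},$$

and the remainder $\mathcal E_3$.

On $\mathcal E_1$ we have $|\log G(u)|\le g|X|+g^2N\le4\delta$ for $u\in[-1,1]$. Since $\mathbb E_0|\Phi|\le2$, the quantity $\mathbb E_u[\Phi1_{\mathcal E_1}]$ is within $C\delta$ of $\mathbb E_0[\Phi(1+\varsigma u)1_{\mathcal E_1}]$. The latter is affine in $u$.

On $\mathcal E_2$, compare $\pi_u$ with the policy whose stopping probabilities are $x/2$ and $y/2$. The likelihood ratio is at most

$$2e^{-(xN_0+yN_1)/2}=2e^{-h(N+uX)/2}\le2e^{-1/(4\delta)}.$$

The first moment bound for that second policy gives $\mathbb E_u[|\Phi|1_{\mathcal E_2}]\le4e^{-1/(4\delta)}\le C\delta$.

On $\mathcal E_3$, some $n$ satisfies $|X_n|>\delta^2n_*$, where $n_*=\max(n,1/(\delta h))$. By (E.3) with $t=\pm4\alpha^2\delta^2$, this has probability at most $6\exp(-2\alpha^2\delta^4n_*)$ for each $n$. Summing over $n$ bounds the probability of $\mathcal E_3$ by $C_\delta e^{-2c_\delta T}$, uniformly in $u$, for constants that also depend on $\delta$. We bound its contribution to $\mathbb E_u\Phi$ by Cauchy–Schwarz.

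Combining the three events with (E.1), the function $f$ is uniformly within

$$\varepsilon+\frac{\kappa^d-\varepsilon}{4}+C\delta+\sqrt{C_\delta\operatorname M_2(\Phi)}\;e^{-c_\delta T}$$

of an affine function. Its distance from the affine functions is $\kappa\ge\kappa^d$. Choosing $\delta$ with $C\delta\le(\kappa^d-\varepsilon)/4$ forces $\operatorname M_2(\Phi)\ge e^{cT}$ for large $T$. ∎
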